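# The price of A-loss recall spans

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gimbert, Paul and Srivathsan solve an imperfect recall game without absentmindedness by passing to a *span*, a game whose leaf monomials generate the original ones linearly. Their spans have A-loss recall. We ask how much is lost by insisting on this target. Its natural competitors are the *exact* structures, on which the sequence-form linear program computes the value of every game. For one-player structures without absentmindedness, we show that an exact span of size $m$ yields an A-loss recall span of size $2^{O(\log^3 m)}$, and that the exponent 3 cannot be lowered. Exactness cannot be replaced by tractability: some structures with $N$ leaves are solvable in polynomial time, yet all their exact spans have size $2^{\Omega(\sqrt N)}$. Finally, if an A-loss recall span of size $s$ exists, one of size $N^{O(\log s)}$ can be found in time $N^{O(\log s)}$.

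## 1 Introduction

Zero-sum games with perfect recall can be solved in polynomial time by the sequence form [11, 17]. This linear program has a nonnegative variable for each sequence of actions and imposes the linear identities that the probabilities of these sequences satisfy. When a player can forget, as a team without communication does, even one-player games are NP-hard [11].

The sequence form survives some kinds of forgetting. One is A-loss recall (ALR) [10], where every loss of information comes from forgetting one's own action. Others are teams whose members interact along an acyclic hypergraph [19], and two-member teams satisfying the conditions of [18] or [6]. A different approach replaces the game by a team belief DAG [20, 4].

Gimbert, Paul and Srivathsan [9] proposed to simplify a game by rewriting its payoff polynomial on another tree, called a span. They proved that every structure without absentmindedness has an ALR-span, gave an exponential-time algorithm for finding a smallest one, and showed that it can have size $2^{\Omega(\sqrt N)}$.

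The definition of a span does not depend on the target having A-loss recall. Any of the sequence-form classes above would do, as would any such class found in the future. We therefore ask: *could another target for the sequence form give much smaller spans?* To our knowledge, this has not been studied.

*Contributions.* Throughout, no player is absent-minded. Until Section 7 there is one player.

1. We determine the price of A-loss recall. Suppose a structure has a span of size $m$ on which the sequence form solves every game. Then it has an ALR-span of size $2^{O(\log^3 m)}$ (Theorem 3). For every $\eta>0$, size $2^{\Omega(\log^{3-\eta}m)}$ is sometimes necessary (Theorem 11). Hence the classes of structures with quasi-polynomial spans are the same for A-loss recall as for all these targets together.

2. We show that a large span need not signal hardness. Some structures with $N$ leaves are solved by a dynamic program in $O(N^{3/2})$ steps, but the sequence form solves them only on spans of size $2^{\Omega(\sqrt N)}$ (Theorem 13).

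3. We show that a small span can be exploited without being given. If one of size $s$ with A-loss recall exists, we find an ALR-span in time $N^{O(\log s)}$ (Theorem 14). This also solves games against an opponent with perfect recall (Corollary 15).

The closest earlier results concern two special cases. For problems on graphs of bounded degree, the cost of making a dynamic program tree-like is the gap between treewidth and treedepth [12]. For partitions of a cube into subcubes, conversion to a decision tree has quasi-polynomial cost [5, 8]. We show that these two costs compound in games, and that there is no further one.

*Organization of the document.* Section 2 gives examples and Section 3 fixes notation. Sections 4 and 5 prove the upper and lower bounds. Section 6 presents the algorithm and Section 7 treats two players. The remaining proofs are in the Appendix.

## 2 An example

Consider a team of agents who cannot communicate and observe nothing. We use three games.

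**I. Relay.** There are $L$ agents in a row, each with $q$ actions. Chance selects two neighbours, both act, and the team is paid according to the pair and their actions. The tree has $(L-1)q^2$ leaves, and the sequence form solves it. The natural ALR-span lets the middle agent act first, then lets chance choose a half, and repeats. It has roughly $q^{\log L}$ leaves.

**II. Ring.** Three agents each choose Head or Tail. Chance selects two of them uniformly, and the team wins if they differ. The value is $2/3$. Now give weight $1/4$ to each of the six non-constant pure strategies and $-1/4$ to the two constant ones. Each winning leaf gets weight $1/2$ and each losing leaf gets $0$. These weights are nonnegative and respect all linear identities, so the sequence form returns $1$.

**III. Knockout.** There are $n$ contestants. Each match $\{i,j\}$ has an agent who names its winner. Chance selects a contestant $j$, whose matches are played in increasing order of the opponent until she loses one or has won them all. We call this structure $\mathcal K_n$. It has $n^2$ leaves.

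Game **II** shows how the sequence form can fail. Game **I** is the skeleton of our tight lower bound. Game **III** is easy to solve, but no small span makes the sequence form solve it.

## 3 Background and notations

A *game structure* $\mathcal T$ is a game tree with information sets, but without payoffs or chance probabilities. Its *size* is its number of leaves. Each information set $I$ has its own set $\operatorname{Act}(I)$ of at least two actions, and no play visits an information set twice. A *decision tree* is a structure without chance nodes.

A structure has *A-loss recall* if any two nodes of one information set have equal histories, or histories $was_1$ and $wbs_2$ where $a\ne b$ are actions of one information set. Logarithms are binary.

**Sequences.** The order of actions does not affect monomials. So we regard a *sequence* $s$ as a set of actions, at most one from each information set. We write $\operatorname{dom}s$ for the information sets that it *uses*, and $\epsilon$ for the empty sequence. Two sequences *conflict* if they contain different actions of one information set. Otherwise they are *compatible*.

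A pure strategy $x$ is a sequence that uses all information sets. It *plays* $s$ if $s\subseteq x$. We identify the monomial $\mu(s)$ with the indicator of the pure strategies that play $s$. This loses nothing, since two combinations of monomials agree on behavioural strategies exactly when they agree on pure ones.

Let $S$ be a set of sequences.

- $V(S)$ and $\operatorname{cone}(S)$ consist of the linear and the nonnegative combinations of its monomials.
- $S$ is a *partition* if its monomials sum to $1$. Its members are then called *cells*.
- The *restriction* of $S$ to a sequence $\rho$ is $S|\rho=\{s\setminus\rho : s\in S\text{ compatible with }\rho\}$.
- Join two information sets used by $S$ when some member uses both. The *components* of $S$ are the components of this graph.

We apply this notation to a structure through its set of leaf histories. Then $V(\mathcal T)$ is the space of payoff polynomials of games on $\mathcal T$, and it contains $1$. The value of a game with payoff polynomial $f$ is $\max_x f(x)$.

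**Spans.** We say that $S'$ *spans* $S$ if $V(S)\subseteq V(S')$. Let $\operatorname{alr}(S)$ be the least size of an ALR structure spanning $S$.

**The sequence form.** Suppose $1,f\in V(S)$. The *sequence form on $S$* maximizes $\ell(f)$ over the linear functionals $\ell$ on $V(S)$ with $\ell(1)=1$ and $\ell(\mu(s))\ge0$ for all $s\in S$. By duality, its optimum is the least $v$ with $v-f\in\operatorname{cone}(S)$.

This program can be written in polynomial time. Indeed, the linear identities among monomials form the kernel of their Gram matrix under the uniform strategy.

**Definition 1.** $S$ is *exact* if $1\in V(S)$ and every nonnegative function in $V(S)$ lies in $\operatorname{cone}(S)$. Equivalently, the sequence form on $S$ returns $\max f$ for every $f\in V(S)$.

An *exact span* of $\mathcal T$ is any exact set spanning $\mathcal T$, and its size is its number of members. It need not come from a game tree.

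The next lemma collects what we need about A-loss recall. Part (1) is known [10, 17], and the rest is essentially the recursion of [9].

**Lemma 2.**

1. Every ALR structure is exact.
2. Passing to a subset or a restriction does not increase $\operatorname{alr}$.
3. If $S$ has components $C_1,\dots,C_k$ with $k\ge1$, and $S_i$ consists of the members using a set of $C_i$, then $\operatorname{alr}(S)\le\sum_i\operatorname{alr}(S_i)$.
4. For every $I$ we have $\operatorname{alr}(S)\le\sum_{a\in\operatorname{Act}(I)}\operatorname{alr}(S|a)$. If $S$ has exactly one component, equality holds for some $I$ used by $S$.

## 4 From exact spans to A-loss recall

**Theorem 3.** If a structure $\mathcal T$ has an exact span of size $m\ge2$, then $\operatorname{alr}(\mathcal T)\le 2^{O(\log^3m)}$.

The plan is to imitate the span of the relay game. We find a partition that takes the place of the middle agent, evaluate it by a decision tree, and recurse. Exactness is only a statement about a cone, so we must first extract combinatorial structure from it.

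**The view from one strategy.** Let $S(x)$ be the set of members of $S$ played by $x$. An information set is *active at $x$* if a member of $S(x)$ uses it. The graph $G_x$ has the active sets as vertices, two being adjacent when a member of $S(x)$ uses both. For $\rho\subseteq x$, the corresponding graph of $S|\rho$ is $G_x-\operatorname{dom}\rho$.

In Lemmas 4–7, $S$ is exact.

**Lemma 4.**

1. Let $g\in V(S)$ be $0/1$-valued. Every family of pairwise conflicting members with monomials at most $g$ extends to a family of members whose monomials sum to $g$.
2. If $S(x)\subseteq S(y)$, then $S(x)=S(y)$. Hence changing inactive sets does not change $S(x)$, and whether $I$ is active does not depend on the action at $I$.
3. For $a\in\operatorname{Act}(I)$, the indicator of "$I$ is active and $a$ is played" lies in $V(S)$.
4. Every restriction of $S$ is exact.

**Lemma 5.** For every $x$, the active sets in a component of $S$ induce a nonempty connected subgraph of $G_x$.

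**Lemma 6.** Every $G_x$ is chordal, and each of its cliques lies in $\operatorname{dom}s$ for some $s\in S(x)$.

Lemma 6 is a counterpart of the necessity half of Vorob'ev's theorem [19]. Its proof uses odd-cycle inequalities [2].

**Lemma 7.** Let $t\in S\cup\{\epsilon\}$ and let $C$ be a component of $S|t$. Let $B$ consist of the members of $S$ that are compatible with $t$ and use a set of $C$. Let $\sigma$ consist of the actions of $t$ that occur in members of $B$.

1. $C$ is a component of $S|\sigma$, and every member that is compatible with $\sigma$ and uses a set of $C$ belongs to $B$.
2. Every strategy playing $t$ plays a member of $B$ that contains $\sigma$.

**Dismantling an exact set.** The graphs $G_x$ vary with $x$, so we need one order of elimination that serves all strategies. We use two operations, in the spirit of the reduction of acyclic hypergraphs [3] and of scaled extensions [6].

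- A *deletion* removes a member whose monomial is a sum of monomials of other members.
- A *contraction* replaces members $\{\sigma\cup\pi:\pi\in\Pi\}$ by $\sigma$. Here $\Pi$ is a partition with at least two cells that uses no set of $\operatorname{dom}\sigma$. Every other member that uses a set used by $\Pi$ must conflict with $\sigma$.

**Proposition 8.** Every exact set can be reduced to $\{\epsilon\}$ by deletions and contractions.

Suppose $S$ has $N$ nonempty members. The *weight* of a component of $S|\rho$ is the number of members of $S$ that are compatible with $\rho$ and use one of its sets. Call $\rho$ *light* if all these weights are at most $N/2$, and *heavy* otherwise. Extensions of a light sequence are light.

**Lemma 9.** If $S$ is exact and $N\ge1$, there is a partition into at most $2N$ light sequences.

The partition is the frontier between heavy and light in Proposition 8, much as in depth reduction for circuits [16].

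**Evaluating a partition.** A partition need not be the leaf set of a decision tree. The standard example on three bits is $\{000,\ 111,\ 01{*},\ {*}01,\ 1{*}0\}$, where no bit is used by all cells (see [7]). The method of [5, 8] gives a tree of size $2^{O(\log^3t)}$ for $t$ cells. We need a sharper bound.

**Lemma 10.** For a partition with at most $t$ cells, $t\ge2$, there is a decision tree of size at most $t^{4\ln t}$ in which every leaf history contains a cell.

*Proof.* Put $K=4\ln t$. We show by induction that size $k^K$ suffices for $k\le t$ cells. If $k=1$, the cell is $\epsilon$. Let $k\ge2$, and let $\delta_a$ be the fraction of cells that conflict with the action $a$. We claim that some information set $I$ satisfies
$$\sum_{a\in\operatorname{Act}(I)}(1-\delta_a)^K\le1.$$

Otherwise some behavioural strategy plays every action $a$ with probability at most $(1-\delta_a)^K$. A cell $\lambda$ conflicts with all other cells, so $\sum_{a\in\lambda}\delta_a\ge1/2$. It is therefore played with probability at most $e^{-K/2}=t^{-2}$. These probabilities cannot sum to $1$.

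Place $I$ at the root. Each term of the sum is positive, so each is less than $1$. After $a$, a partition with $(1-\delta_a)k<k$ cells remains. By induction the tree has at most $\sum_a((1-\delta_a)k)^K\le k^K$ leaves. ∎

*Proof of Theorem 3.* Let $F(N)$ be the supremum of $\operatorname{alr}(S)$ over exact sets with at most $N$ nonempty members. Then $F(0)=1$.

For $N\ge1$, Lemmas 9 and 10 give a decision tree with at most $(2N)^{4\ln(2N)}$ leaves whose leaf histories $\rho$ are all light. Each $S|\rho$ has at most $N$ components. Fixing actions on all components but one leaves the members of that component, and possibly $\epsilon$. This set is exact by Lemma 4(4), and it has at most $N/2$ nonempty members. Lemma 2 gives
$$F(N)\le(2N)^{4\ln(2N)}\cdot N\cdot F(\lfloor N/2\rfloor).$$
Hence $F(m)=2^{O(\log^3m)}$. An ALR-span of a span of $\mathcal T$ also spans $\mathcal T$. ∎

## 5 Lower bounds

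We first show that all three logarithms are needed, even when the structure is itself exact.

**Theorem 11.** For every $\eta>0$ there are exact structures $\mathcal T$ of arbitrarily large size $m$ with $\operatorname{alr}(\mathcal T)\ge2^{\Omega(\log^{3-\eta}m)}$.

We replace each agent of the relay by a partition that is expensive to evaluate. The difficulty is that a game tree containing a cell also contains its prefixes. These must be added without losing exactness or increasing the size too much.

Write $D(\varphi)$ for the least depth of a decision tree computing a Boolean function $\varphi$. We use two published results.

- For every $\eta>0$ there are $\varphi:\{0,1\}^n\to\{0,1\}$ and $u\ge2$ with $D(\varphi)\ge u^{2-\eta}$, together with a partition of $\{0,1\}^n$ into subcubes on which $\varphi$ is constant, each fixing at most $u$ variables [1].
- For block composition, $D(\varphi\circ\psi)=D(\varphi)D(\psi)$ [14].

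Fix $\varphi$, $n$, $u$ and the subcubes. There are at most $2^u$ subcubes. Constants below may depend on these choices.

**The construction.** All information sets are binary. For sets on disjoint information sets, write $A\times B=\{s\cup t:s\in A,\ t\in B\}$. We define partitions $\Lambda_j$, with cells coloured $0$ or $1$, and sets $E_j\supseteq\Lambda_j$.

Let $\Lambda_0=E_0$ consist of the four assignments to a *pair* of bits, coloured by parity. For $j\ge1$, take $n$ disjoint copies $(\Lambda^i,E^i)$ of $(\Lambda_{j-1},E_{j-1})$.

To form a cell of $\Lambda_j$, choose a subcube. For each variable $i$ that it fixes, choose a cell of $\Lambda^i$ of the prescribed colour, and take the union. Colour the result by the value of $\varphi$ on the subcube. These cells form a partition. The colour played by a strategy is the $j$-fold composition $\varphi^j$ applied to the parities of the $n^j$ pairs. Put
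$$E_j=\Lambda_j\ \cup\ \bigcup_{i=1}^n\Lambda^1\times\dots\times\Lambda^{i-1}\times E^i\times\Lambda^{i+1}\times\dots\times\Lambda^n.$$

Finally, take $L=2^{u^j}$ disjoint copies $(\Lambda^{(i)},E^{(i)})$ of $(\Lambda_j,E_j)$, called *stations*, and put
$$R=\bigcup_{i\le L}E^{(i)}\ \cup\ \bigcup_{i<L}\Lambda^{(i)}\times E^{(i+1)}.$$

**Lemma 12.** There is an exact structure $\mathcal T$ with $V(\mathcal T)=V(R)$ whose size is at least $L$ and at most $2^{O(u^j)}$.

*Proof of Theorem 11.* Let $d=D(\varphi^j)=D(\varphi)^j$. We show that $\log\operatorname{alr}(R)\ge d\log L\ge(u^j)^{3-\eta}$. With Lemma 12, this proves the theorem. The argument is a Prover–Delayer game [13], with parities converting depth into size [15].

We build a sequence $\rho$ one action at a time. A station is *finished* once $d$ of its pairs are fully assigned. Each station has an adversary who chooses the parity of a pair when its second bit is assigned. By the definition of $d$, she can keep the colour of the station undetermined until it is finished.

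We also maintain an interval $J$ of unfinished stations, initially all of them. At an unfinished station, at least two cells are compatible with $\rho$. These cells conflict pairwise, so their restrictions lie in one component of $R|\rho$. Products of cells link neighbouring stations. Hence one component contains the restricted cells of all stations in $J$. Let $R'$ be the set of members of $R|\rho$ in this component.

Lemma 2(4) gives a bit $I$ with $\operatorname{alr}(R')=\operatorname{alr}(R'|0)+\operatorname{alr}(R'|1)$, where $0,1$ are its actions. We extend $\rho$ as follows.

- If the other bit of its pair is unassigned, choose the action with the smaller term.
- Otherwise follow the adversary, or choose arbitrarily if the station is already finished.

If a station of $J$ becomes finished, remove it and keep the longer remaining side of $J$. Stop when $J$ is empty.

By Lemma 2(2), the quantity $\operatorname{alr}(R')$ never increases. Each step of the first kind at least halves it, and it stays at least $1$. Finishing a station leaves at least $\lfloor|J|/2\rfloor$ stations in $J$, so at least $\log L$ stations get finished. Each of them accounts for at least $d$ steps of the first kind. ∎

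**Beyond the sequence form.** Theorem 3 fails if "exact" is replaced by "solvable in polynomial time".

**Theorem 13.** Let $n\ge4$. Every game on $\mathcal K_n$ can be solved with $O(n^3)$ arithmetic operations. If $S$ spans $\mathcal K_n$ and the sequence form on $S$ returns the value of every game on $\mathcal K_n$, then $|S|\ge2^{n-1}$. In particular, every exact span and every ALR-span has size at least $2^{n-1}$.

*Proof.* Order the matches $\{i,j\}$, $i<j$, first by $j$ and then by $i$. Every contestant meets her matches in this order. When $\{i,j\}$ is reached, all matches among $1,\dots,j-1$ have been decided, so at most one of these contestants is unbeaten. Record who she is, if she exists, and whether $j$ is unbeaten.

This gives $O(n)$ states for each match. A contestant's payoff, weighted by its chance probability, is collected at her first defeat or at the end. The value is therefore the length of a longest path in an acyclic graph with $O(n^3)$ edges.

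For the lower bound, let $g\in V(\mathcal K_n)$ be the sum of the $n$ monomials "$j$ wins all her matches". Then $\max g=1$, so $1-g\in\operatorname{cone}(S)$. A sequence with positive coefficient must contain a defeat of every contestant. It thus has at least $n$ actions and is played by at most a $2^{-n}$ fraction of the strategies. These sequences must cover the strategies with $g=0$, whose fraction is $1-n2^{1-n}\ge1/2$. ∎

Pad $\mathcal K_n$ with single-child chance nodes so that each match has its own level. Its team belief DAG [20] then has polynomial size. Indeed, a belief is a connected component of the nodes of one level reached by a pure strategy. The states above leave $O(n)$ such node sets per level, each meeting at most one information set. So spans can be superpolynomially larger than team belief DAGs.

## 6 Finding a span

The algorithm of [9] finds a smallest span by trying every information set at each step. For a nearly smallest span, we adapt the rank-bounded search of Ehrenfeucht and Haussler [5].

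**Theorem 14.** Given the leaf histories of a structure $\mathcal T$ of size $N$ with $\operatorname{alr}(\mathcal T)=s\ge2$, an ALR-span can be computed in time $N^{O(\log s)}$.

*Proof.* The procedure $\mathrm{Find}(S,r)$ applies the first relevant rule below.

1. If $S$ uses no information set, return a leaf.
2. If $r=0$, fail.
3. If $S$ has several components, call $\mathrm{Find}(\cdot,r)$ on each and join the results by a chance node.
4. Call $\mathrm{Find}(S|a,r-1)$ for every action $a$ of every set used by $S$. Choose a set $I$ for which at most one call failed, and fail if there is none. Replace the failed call, if any, by $\mathrm{Find}(S|a,r)$. Join the results for $I$ by a decision node.

The procedure also fails if a recursive call with parameter $r$ fails. Any output is an ALR-span, by the constructions in the proof of Lemma 2.

We show that it succeeds when $\operatorname{alr}(S)\le2^r$, by induction on the number of sets used. Rule 2 does not apply, since $\operatorname{alr}(S)\ge2$ whenever a set is used. Recursive calls with parameter $r$ succeed by Lemma 2(2). For the set $I$ of Lemma 2(4), at most one action has $\operatorname{alr}(S|a)>2^{r-1}$. So rule 4 finds a suitable set.

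There are at most $N$ information sets and $2N$ actions. A call and its descendants with the same parameter apply rule 4 at most $N$ times, since each application removes a different information set or fails. Together they make at most $2N^2$ calls with parameter $r-1$. Trying $r=1,2,\dots$ until success takes time $N^{O(\log s)}$. ∎

The sequence form on the output then gives the value of any game on $\mathcal T$.

## 7 Two-player games

For a two-player zero-sum game, let $\mathcal T_{\mathsf{Min}}$ be the one-player structure obtained by treating the nodes of $\mathsf{Max}$ as chance nodes.

**Corollary 15.** Consider a game with $N$ leaves in which $\mathsf{Max}$ has perfect recall and $\mathsf{Min}$ is not absent-minded. Suppose $\mathcal T_{\mathsf{Min}}$ has an exact span of size $m\ge2$, which need not be given. Then the maxmin value can be computed in time $N^{O(\log^3m)}$ times a polynomial in the input length.

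*Proof.* Theorems 3 and 14 produce an ALR-span $\mathcal T'$ of $\mathcal T_{\mathsf{Min}}$ within this time. A realization plan $p$ of $\mathsf{Max}$ induces a payoff polynomial $f_p\in V(\mathcal T')$ that is linear in $p$. Since $\mathcal T'$ is exact, $p$ guarantees $v$ if and only if $f_p-v\in\operatorname{cone}(\mathcal T')$. Maximizing $v$ under this condition and the constraints on realization plans [17] is a linear program of the required size. ∎

## 8 Conclusion

Among all targets on which the sequence form is exact, A-loss recall is optimal up to a quasi-polynomial loss, and we have determined the exponent of that loss. The knockout game shows that dynamic programming can do exponentially better than all these targets.

Theorem 3 assumes that the sequence form solves every game on the span. We do not know whether it suffices that it solves the games coming from the original structure.

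# Appendix

## A Background and notations

**Proof of Lemma 2.** We start with two observations about an ALR structure.

First, fix an action $a$ by bypassing each node of its information set along the edge $a$. This preserves A-loss recall, adds no leaves, and turns a span of $S$ into a span of $S|a$. Part (2) follows. Moreover, a smallest span of $S$ can be chosen to use only information sets used by $S$. We always choose it so.

Second, group the leaves with nonempty history by the information set of their first decision. Different groups use disjoint information sets, since two nodes of one set lying in different groups would violate A-loss recall. Each group is the leaf set of an ALR structure.

(1) Use induction on the number of information sets, the case of none being trivial. Let $f\ge0$ lie in the span. Since the groups use disjoint sets, we can shift constants to write $f$ as a sum of nonnegative functions, one from the span of each group. For a group starting with $I$, such a function is $h=\sum_{a\in\operatorname{Act}(I)}\mu(a)h_a$, where $h_a\ge0$ is its restriction to $a$. Apply induction to each $h_a$.

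(3) Put a chance node above smallest spans of the $S_i$. They use disjoint information sets, so the result has A-loss recall.

(4) For the inequality, put a decision node of $I$ above smallest spans of the sets $S|a$. Histories in different subtrees first differ at $I$, so the result has A-loss recall.

Now let $S$ have one component, and let $\mathcal T'$ be a smallest span. Suppose $s\in S$ uses $I$ and $I'$. At a strategy playing $s$, the mixed difference of $\mu(s)$ in these two coordinates is nonzero. It vanishes for every monomial that does not use both. So some leaf of $\mathcal T'$ uses both.

Hence $\mathcal T'$ has one component and therefore one group, starting with some $I$. By minimality it has no leaf with empty history. Its restrictions to the actions of $I$ split its leaves and span the sets $S|a$. ∎

## B From exact spans to A-loss recall

**Proof of Lemma 4.** (1) Subtract the given monomials from $g$. If the remainder is nonzero, exactness gives a member whose monomial is supported within it. Subtract that monomial and repeat.

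(2) Suppose $s\in S(y)\setminus S(x)$. Extend $\{s\}$ to a partition by (1). Then $x$ plays another cell, which $y$ must also play. This is impossible. Changing inactive sets preserves every member played, so the consequences follow.

(3) For a partition $\Pi\subseteq S$, let $X(\Pi)$ be the set of strategies whose cell uses $I$. Its complement is invariant under changing the action at $I$, so $X(\Pi)$ is too. Choose $\Pi$ with $X(\Pi)$ maximal.

Suppose some $x\notin X(\Pi)$ plays a member $s$ that uses $I$. Take $b\in\operatorname{Act}(I)\setminus s$. The cells of $\Pi$ containing $b$, together with $s$, conflict pairwise. Extend them to a partition $\Pi'$. By invariance, $X(\Pi')$ contains $X(\Pi)$. It also contains $x$, a contradiction.

So $X(\Pi)$ is exactly where $I$ is active. The required indicator is the sum of the monomials of the cells containing $a$.

(4) A nonnegative $f\in V(S|\rho)$ is the restriction of some $\hat f\in V(S)$. For $I\in\operatorname{dom}\rho$, let $u_I$ indicate that $I$ is active and played differently from $\rho$. By (3), $u_I\in V(S)$.

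Where all $u_I$ vanish, resetting the strategy to agree with $\rho$ changes only inactive sets, so $\hat f\ge0$ there. Hence $\hat f+M\sum_Iu_I\ge0$ for large $M$. Write this function in $\operatorname{cone}(S)$ and restrict to $\rho$. ∎

**Proof of Lemma 5.** If a component had no active set, we could change $x$ on it so as to play one of its members. This contradicts Lemma 4(2).

Split the vertices of $G_x$ into sets $A$ and $B$ with no edge between them. It suffices to show that no component of $S$ meets both. The nonempty members of $S(x)$ split accordingly into $S_A$ and $S_B$. Let $Y$ be the strategies that agree with $x$ on $B$, and $Z$ those that agree with $x$ on $A$.

For $y\in Y$ and $z\in Z$, put $\ell(f)=f(y)+f(z)-f(x)$. Then $\ell(1)=1$. Every member of $S(x)$ is played by $y$ or $z$, so $\ell$ is nonnegative on the monomials of $S$. By exactness it is nonnegative on all nonnegative functions of $V(S)$. By Farkas' lemma it is therefore an average of evaluations at pure strategies. Its values on the monomials are integers, so any $w$ occurring in this average satisfies
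$$\mu(s)(w)=\mu(s)(y)+\mu(s)(z)-\mu(s)(x)\qquad\text{for all }s\in S.\tag{$*$}$$

Let $\mathcal A$ consist of the nonempty members outside $S_B$ that are played by some $y\in Y$. Let $\mathcal B$ consist of the nonempty members outside $S_A$ that are played by some $z\in Z$. Note that $S_A\subseteq\mathcal A$ and $S_B\subseteq\mathcal B$.

If $y$ plays $s\in\mathcal A$ and $z$ plays $t\in\mathcal B$, then $w$ plays both by $(*)$. So every member of $\mathcal A$ is compatible with every member of $\mathcal B$.

Suppose such $s$ and $t$ use a common set $I$. By symmetry assume $I\notin A$. Change the action of $z$ at $I$. The new strategy lies in $Z$, and $I$ remains active. It therefore plays a member of $\mathcal B$ containing the new action, which conflicts with $s$. This is impossible, so $\mathcal A$ and $\mathcal B$ use disjoint sets. In particular, $\mathcal A$ avoids $B$ and $\mathcal B$ avoids $A$.

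Finally, take any strategy $v$. Obtain $y$ by resetting $v$ to $x$ on $B$, and $z$ by resetting $v$ to $x$ on $A$. By $(*)$, each nonempty member played by $w$ is a member of $\mathcal A$ played by $y$, or a member of $\mathcal B$ played by $z$. In either case $v$ plays it. So $S(v)=S(w)$ by Lemma 4(2). Every nonempty member of $S$ thus lies in $\mathcal A\cup\mathcal B$, and no component meets both $A$ and $B$. ∎

**Proof of Lemma 6.** Suppose $K$ is a minimal clique not covered by a member of $S(x)$, or a chordless cycle of length at least four. Fix all other information sets as in $x$. The restricted set is exact, and we work in it.

For $i\in K$, let $u_i$ indicate that $i$ is active and played differently from $x$. It lies in the span by Lemma 4(3). By Lemma 4(2), every member $s$ played by $x$ satisfies
$$\mu(s)=\prod_{i\in\operatorname{dom}s}(1-u_i).$$
In each case we find $f\ge0$ in the span with $f(x)>0$. By exactness, some member $s$ played by $x$ then has $f>0$ at every strategy playing $s$. We contradict this.

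*Cliques.* Here $|K|\ge3$, and for each $i$ the strategy $x$ plays a member $t_i$ with $\operatorname{dom}t_i=K\setminus\{i\}$. Put
$$f=\sum_i\mu(t_i)+\sum_iu_i-2.$$
This equals $|K|-2$ if no $u_i$ is $1$, equals $0$ if exactly one is, and is nonnegative otherwise. The member $s$ omits some $i\in K$. Changing $x$ only at $i$ gives a strategy that plays $s$ and has $f=0$.

*Cycles.* Each edge $ij$ is the domain of a member played by $x$, so $u_iu_j$ lies in the span. Mark all edges if $|K|$ is odd, and all but one otherwise. For a $0/1$ labelling of $K$, call a marked edge *violated* if its ends have equal labels, and the unmarked edge *violated* if they differ. The number of violated edges is always odd. Let $f$ be this number for the labelling $(u_i)$, minus $1$. Then $f$ lies in the span, $f\ge0$ and $f(x)>0$.

Choose an edge $e\supseteq\operatorname{dom}s$. Let $e'=e$ if $e$ is marked, and let $e'$ be adjacent to $e$ otherwise. By parity, some labelling gives $0$ to both ends of $e'$ and violates no other edge. It gives $0$ to both ends of $e$. Two adjacent labels $1$ can occur only on the unmarked edge, so every vertex labelled $1$ has a neighbour labelled $0$.

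Let $y$ differ from $x$ exactly at the vertices labelled $1$. Each such vertex is active at $y$, because resetting it to $x$ makes the member on an incident edge played. So $(u_i(y))$ is the chosen labelling. Thus $y$ plays $s$ and $f(y)=0$. ∎

**Proof of Lemma 7.** Let $x$ play $t$. By Lemma 5 for $S|t$, the active part $C_x$ of $C$ is a component of $G_x-\operatorname{dom}t$. Its neighbourhood $H$ in $G_x$ lies in $\operatorname{dom}t$ and is therefore a clique. Let $\rho$ be the part of $t$ on $H$.

(1) Let $C'\supseteq C$ be the corresponding component of $S|\rho$. Its active part is connected in $G_x-H$, so it equals $C_x$. All sets of $\operatorname{dom}t$ are active, so $C'$ contains none of them.

A member that is compatible with $\rho$ and uses a set of $C'$ uses only sets in $C'\cup H$. It is therefore compatible with $t$. Hence $C'=C$, these members are exactly $B$, and $\sigma\subseteq\rho$. Every set of $H$ is used by a member of $B$, so $\sigma=\rho$.

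(2) Choose $c\in C_x$ with the most neighbours in $H$. Suppose it misses $h\in H$. Take a shortest path $c=c_0,\dots,c_k$ in $C_x$ ending at a neighbour of $h$. For a neighbour $h'\in H$ of $c$, let $c_i$ be its last neighbour on the path. If $i<k$, then $h',c_i,\dots,c_k,h$ is a chordless cycle, contrary to Lemma 6. So $c_k$ has more neighbours in $H$ than $c$, a contradiction.

Thus $H\cup\{c\}$ is a clique. By Lemma 6, some member played by $x$ covers it. This member lies in $B$ and contains $\sigma$. ∎

**Proof of Proposition 8.** Both operations decrease the number of members. It suffices to show that, for an exact $S\ne\{\epsilon\}$, one of them applies and leaves an exact set.

Suppose two members satisfy $s\subsetneq s'$. By Lemma 4(1), $\{s'\}$ extends to a family whose monomials sum to $\mu(s)$. This family does not contain $s$. So $s$ can be deleted, which changes neither the span nor the cone.

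Now suppose no member contains another. Choose $t$ and $C$ as in Lemma 7 with $|C|$ smallest. Let $x$ play $t$, and let $s\in B$ be played by $x$ and contain $\sigma$. By Lemma 7(1), a component of $S|s$ meeting $C$ would lie in $C\setminus\operatorname{dom}s$. By minimality there is none. Hence every member of $B$ played by $x$ is contained in $s$, and so equals $s$.

Each strategy playing $t$ thus plays exactly one member of $B$, and that member contains $\sigma$. It follows that $B=\{\sigma\cup\pi:\pi\in\Pi\}$ for a partition $\Pi$ on $C$ with at least two cells. By Lemma 7(1), we may contract $B$. Let $S'$ be the result.

Let $f$ be $1$ or a nonnegative function of $V(S')\subseteq V(S)$, and write it in $\operatorname{cone}(S)$. On the strategies playing $\sigma$, neither $f$ nor the monomials of $S\setminus B$ depend on the actions in $C$. So all members of $B$ have the same coefficient, and $f\in\operatorname{cone}(S')$. ∎

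**Proof of Lemma 9.** If $\epsilon$ is light, take $\{\epsilon\}$. Otherwise, fix a reduction $S=S_0,S_1,\dots,S_r=\{\epsilon\}$. Let $\Lambda$ consist of the light sequences $\sigma\cup\pi$ removed by contractions with $\sigma$ heavy. A contraction of $b\ge2$ members decreases the size by at least $b/2$, so $|\Lambda|\le2N$.

For heavy $\rho$, call the unique component of $S|\rho$ of weight above $N/2$ its *big* component.

*Every strategy plays a member of $\Lambda$.* We first show that $x$ plays a light member of $S$. Suppose not, and choose $t\in S(x)$ whose big component $C$ has the fewest sets. Lemma 7 gives $s\in S(x)\cap B$ containing $\sigma$. Let $C'$ be the big component for $s$.

Both weights exceed $N/2$, so some member of $B$ uses a set of $C'$. Members of $B$ use only sets in $C\cup\operatorname{dom}\sigma$, so $C'$ meets $C$. By Lemma 7(1), $C'\subseteq C\setminus\operatorname{dom}s$. This contradicts the choice of $t$.

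Now take the last $k$ such that $x$ plays a light member $s$ of $S_k$. Then $k<r$, and the next step removes $s$. It is not a deletion, since $x$ would then play a remaining member that contains $s$ and is therefore light. So it is a contraction. Its $\sigma$ lies in $S_{k+1}$ and is played by $x$, so it is heavy. Hence $s\in\Lambda$.

*Members of $\Lambda$ conflict pairwise.* This is clear within one contraction. Suppose $\lambda=\sigma\cup\pi\in\Lambda$ is removed in the step from $S_i$ to $S_{i+1}$, with partition $\Pi$, and a compatible $\lambda'\in\Lambda$ is removed later. Let $U$ be the sets used by $\Pi$, and $W$ those used by $S_{i+1}|\sigma$. By the definition of a contraction, no component of $S_i|\sigma$ meets both $U$ and $W$.

We claim that undoing an earlier step never merges components of the restriction to $\sigma$.

- Suppose we restore a deleted member $s$ compatible with $\sigma$. A strategy playing $s\cup\sigma$ plays an existing member that contains $s$. So $s$ adds no connection.
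- Suppose we undo a contraction with data $\sigma',\Pi'$. Nothing changes if $\sigma'$ conflicts with $\sigma$. Otherwise, consider an existing member that is compatible with $\sigma$ and uses a set used by $\Pi'$. It conflicts with $\sigma'$, necessarily outside $\operatorname{dom}\sigma$. So it already lies in the component of $\sigma'\setminus\sigma$. The restored members together therefore meet at most one existing component.

Hence no component of $S|\sigma$ meets both $U$ and $W$. Its big component meets $U$, because $\lambda$ is light. So it avoids $W$.

Since $\mu(\lambda')\in V(S_{i+1})$, the sequence $\lambda'\setminus\sigma$ uses only sets in $W$. The big component thus survives with its full weight in $S|(\sigma\cup\lambda')$. But $\sigma\cup\lambda'$ extends the light sequence $\lambda'$, a contradiction. ∎

## C Lower bounds

**Proof of Lemma 12.** *Exactness of $E_j$.* The set $E_0$ is a partition, hence exact. For $j\ge1$, the monomial of each cell of $\Lambda_j$ is a sum of monomials of $\Lambda^1\times\dots\times\Lambda^n$. So a nonnegative $f\in V(E_j)$ can be written as $\sum_if_i$, where $f_i$ lies in the span of the $i$-th product defining $E_j$.

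Let $g_i$ take, on each cell of $\Lambda^1\times\dots\times\Lambda^n$, the minimum of $f_i$ on that cell. On such a cell, $f_i$ depends only on copy $i$. The minima are therefore attained simultaneously, and $\sum_ig_i\ge0$. This sum lies in the cone of the product cells.

Once the cells of the other copies are fixed, $f_i-g_i$ is a nonnegative function of $V(E^i)$. By induction it lies in $\operatorname{cone}(E^i)$. Summing gives $f\in\operatorname{cone}(E_j)$.

*Exactness of $R$.* Use induction on the number of stations. Write a nonnegative $f\in V(R)$ as $f'+h$, where $f'$ lies in the span for the first $L-1$ stations and $h\in V(\Lambda^{(L-1)}\times E^{(L)})$. Let $g\in V(\Lambda^{(L-1)})$ be the minimum of $h$ over the last station. Then $h-g\in\operatorname{cone}(R)$ by exactness of $E^{(L)}$. Also $f'+g\ge0$, so $f'+g\in\operatorname{cone}(R)$ by induction.

*Prefixes.* We claim that each member of $E_j$ can be ordered so that the monomials of all its prefixes lie in $V(E_j)$. This is clear for $j=0$.

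For $j\ge1$, a member is a union of members of distinct copies $E^i$, all but at most one of which are cells. List the cells first, and order each part by induction. A prefix then consists of some complete cells and one prefix whose monomial lies in some $V(E^i)$. Summing over the cells of the unused copies shows that its monomial lies in $V(E_j)$. The same ordering, with the cell first, works for $R$.

*The structure.* Let $\mathcal T$ have a chance root with one branch for each $s\in R$. This branch visits the information sets of $s$ in the order just found. It stops at the first action outside $s$, or after all of $s$.

Each leaf monomial is $\mu(s)$ or the difference of the monomials of two consecutive prefixes. Hence $V(\mathcal T)=V(R)$. Since all members of $R$ are leaf histories, $\mathcal T$ is exact and has size at least $L$.

*Size.* We have $|\Lambda_j|\le2^u|\Lambda_{j-1}|^u$ and $u\ge2$, so $2+\log|\Lambda_j|\le4u^j$. Moreover,
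$$|E_j|\le(n+1)\,|\Lambda_{j-1}|^{n-1}\,|E_{j-1}|,$$
so $\log|E_j|=O(u^j)$. Finally, $|R|\le2L|E_j|^2$, and each branch of $\mathcal T$ has at most $4n^j+1$ leaves. Thus $\mathcal T$ has size $2^{O(u^j)}$. ∎
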